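# A short proof of the convergence rate of the modified Levenberg-Marquardt method under Hölderian local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Zheng, Chen, and Tang on the convergence rate of the modified Levenberg-Marquardt (MLM) method. The theorem assumes a Hölderian local error bound of order $\gamma$ and a Hölderian continuous Jacobian of order $\nu>1/\gamma-1$. We show that these assumptions imply the ordinary local error bound, so that $\gamma$ drops out of the analysis. The rate then follows from a single one-step estimate applied twice. If the LM parameter has exponent $0<\alpha\le2\nu$, and the iterates approach the solution set within a smaller ball than the one on which the assumptions hold, then they converge to a solution with order $1+2\min\{\alpha,\nu\}$. This contains the original theorem and improves it whenever $\gamma<1$.

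**Keywords:** nonlinear equation, Levenberg-Marquardt method, convergence rate, Hölderian local error bound

**MSC 2020:** 65K05, 90C30

## 1 Introduction

Let $F:R^n\to R^n$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. All norms are 2-norms, and $N(x^*,b)$ is the closed ball with center $x^*$ and radius $b$. At an iterate $x_k$ we write $F_k=F(x_k)$ and $J_k=J(x_k)$.

The Levenberg-Marquardt (LM) method [1,2] regularizes the Newton step by a parameter $\lambda_k>0$:

$$d_k^{\mathrm{LM}}=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k. \tag{1.2}$$

Yamashita and Fukushima [3] and Fan and Yuan [4] proved that, for Lipschitz $J$ and suitable $\lambda_k$, quadratic convergence does not require a nonsingular Jacobian. It is enough to have the local error bound

$$c\operatorname{dist}(x,X^*)\le\|F(x)\| \tag{1.3}$$

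near a solution. The MLM method of Fan [5] reuses the matrix in (1.2) for a second step,

$$d_k^{\mathrm{MLM}}=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(y_k),\qquad y_k=x_k+d_k^{\mathrm{LM}}, \tag{1.4}$$

and reaches cubic convergence under the same assumptions. An accelerated variant is studied in [6].

The following relaxation of (1.3) has been used for the LM method in [7–9] and, in an analogous form, for generalized equations in [10].

**Definition 1.1.** $F$ provides a *Hölderian local error bound of order* $\gamma\in(0,1]$ at $x^*\in X^*$ if, for some $c>0$, the inequality $c\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma$ holds on a neighborhood of $x^*$.

Zheng, Chen, and Tang [11] analyzed a trust region version of the MLM method under this condition, with $\lambda_k=\mu_k\|F_k\|^\alpha$ and with $J$ Hölderian continuous of order $\nu$. Their main result [11, Theorem 3.6] concerns iterates that remain near $x^*$ and approach $X^*$. It states that if

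$$\nu>1/\gamma-1\quad\text{and}\quad 1/\gamma-1<\alpha\le2\gamma\nu, \tag{1.5}$$

then the iterates converge to a solution with order

$$\vartheta=\min\{\gamma(1+2\alpha),\ \gamma(1+2\nu),\ \gamma(1+\alpha+\nu),\ \gamma(\nu+\gamma+\gamma\alpha),\ \gamma(\nu+\gamma+\gamma\nu)\}. \tag{1.6}$$

Their proof follows the scheme of [4,5]. It splits the singular value decomposition of $J_k$ into three blocks, invokes matrix perturbation theory, and estimates six projections of $F_k$ and $F(y_k)$. The bound on $\mu_k$ needs a separate argument with two cases.

Our proof starts from the observation that the first inequality in (1.5) already forces (1.3). The argument for this also writes the residual near $X^*$ as $J_kJ_k^Tw$ plus a small remainder. With that representation, one estimate covers both steps (1.2) and (1.4) and also controls $\mu_k$. No block decomposition or perturbation theorem is needed. Under the same conditions on $F$ and on the iterates, we obtain the order $1+2\min\{\alpha,\nu\}\ge\vartheta$ for all $0<\alpha\le2\nu$.

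Several ingredients have precedents. Behling and Iusem [12] showed that, under (1.3), the rank of $J$ is locally constant on $X^*$ and $X^*$ is locally a manifold. Rebjock and Boumal [13] proved related equivalences for minimization problems. Lemma 3.2 below is in the same spirit, and its first step is the classical tangency argument for the kernel of the Jacobian. However, we know of no earlier derivation of (1.3) from the Hölderian bound. Representing an error in the range of the adjoint is the idea of a source condition in regularization theory [14]. The matrix inequalities (3.11) are standard. They are used in [9] for a one-step method, where the order obtained is at most $\gamma(1+\alpha/2)$. Bounding $\mu_k$ by showing that the trust region ratio tends to 1 is the strategy of [5,11].

Section 2 recalls the algorithm, Section 3 proves the convergence rate, and Section 4 concludes.

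## 2 The MLM algorithm

We recall the algorithm of [5,11]. For $z\in R^n$, put

$$d_k(z)=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(z),$$

so that $d_k^{\mathrm{LM}}=d_k(x_k)$ and $d_k^{\mathrm{MLM}}=d_k(y_k)$. The trial step is $s_k=d_k^{\mathrm{LM}}+d_k^{\mathrm{MLM}}$. It is judged by the ratio $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$, where

$$\mathrm{Ared}_k=\|F_k\|^2-\|F(x_k+s_k)\|^2,$$

$$\mathrm{Pred}_k=\|F_k\|^2-\|F_k+J_kd_k^{\mathrm{LM}}\|^2+\|F(y_k)\|^2-\|F(y_k)+J_kd_k^{\mathrm{MLM}}\|^2.$$

**Algorithm 2.1.** Choose $x_1\in R^n$, $0<\alpha\le2$, $\mu_1>m>0$, $0<p_0\le p_1\le p_2<1$, and $a_1>1>a_2>0$. For $k=1,2,\dots$:

*Step 1.* Stop if $J_k^TF_k=0$. Otherwise put $\lambda_k=\mu_k\|F_k\|^\alpha$ and compute $s_k$ and $r_k$.

*Step 2.* Put $x_{k+1}=x_k+s_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ if not.

*Step 3.* Put

$$\mu_{k+1}=\begin{cases}a_1\mu_k,& r_k<p_1,\\ \mu_k,& p_1\le r_k\le p_2,\\ \max\{a_2\mu_k,m\},& r_k>p_2.\end{cases}$$

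Clearly $\mu_k\ge m$ for all $k$. With $g=J_k^TF(z)$ and $d=d_k(z)$, the equation $(J_k^TJ_k+\lambda_kI)d=-g$ gives

$$\|F(z)\|^2-\|F(z)+J_kd\|^2=-g^Td+\lambda_k\|d\|^2\ge\frac{\|g\|^2}{\|J_k\|^2+\lambda_k}.$$

Taking $z=x_k$ and $z=y_k$, we get

$$\mathrm{Pred}_k\ge\frac{\|J_k^TF_k\|^2}{\|J_k\|^2+\lambda_k}>0. \tag{2.1}$$

The global convergence of Algorithm 2.1 is a separate result [11, Theorem 2.3], which we neither use nor reprove.

## 3 Convergence rate of Algorithm 2.1

The following conditions on $F$ are those of [11, Theorem 3.6]. They are in force in all lemmas of this section.

**Assumption 3.1.** There are $x^*\in X^*$, constants $b,c,L>0$, and exponents $\gamma,\nu\in(0,1]$ with $\gamma(1+\nu)>1$, such that for all $x,y\in N(x^*,b)$,

$$c\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma, \tag{3.1}$$

$$\|J(x)-J(y)\|\le L\|x-y\|^\nu. \tag{3.2}$$

Let $\kappa$ be an upper bound for $\|J\|$ on $N(x^*,b)$. On this ball $F$ is $\kappa$-Lipschitz, and integrating (3.2) along a segment gives

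$$\|F(y)-F(x)-J(x)(y-x)\|\le L\|y-x\|^{1+\nu}. \tag{3.3}$$

We denote by $\bar z$ any point of $X^*$ nearest to $z$.

### 3.1 Properties of $F$ near the solution set

**Lemma 3.2.** *For every $b'<b$ there is $\sigma>0$ with the following property. If $z\in R^n$ and $\bar z\in N(x^*,b')$, then*

$$z-\bar z=J(\bar z)^Tw\quad\text{for some }w\text{ with }\ \sigma\|w\|\le\|z-\bar z\|.$$

**Proof.** Write $A=J(\bar z)$, $h=z-\bar z$, and $t_0=(b-b')/2$. It suffices to show that $h\perp\ker A$ and that the positive singular values of $A$ have a lower bound $\sigma>0$ independent of $\bar z$.

Given a unit vector $u$ and $0<t\le t_0$, let $\bar z+q$ be a solution nearest to $\bar z+tu$. Since $\bar z$ is itself a solution, $\|q\|\le2t$, so both points lie in $N(x^*,b)$. By (3.3) and (3.1),

$$\|Aq\|\le4Lt^{1+\nu},\qquad c\|q-tu\|\le\big(t\|Au\|+Lt^{1+\nu}\big)^\gamma. \tag{3.4}$$

First let $Au=0$. Since $\gamma(1+\nu)>1$, (3.4) shows that $q/t\to u$ as $t\to0$. The choice of $\bar z$ gives $\|h\|\le\|h-q\|$, that is, $2h^Tq\le\|q\|^2$. Dividing by $t$ and letting $t\to0$ yields $h^Tu\le0$. The same holds for $-u$, so $h\perp\ker A$.

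Next let $A^TAu=s^2u$ with $s>0$, so that $\|Au\|=s$. Define $t$ by $s=8Lt^\nu$. If $t\le t_0$, then (3.4) gives $u^Tq=(Au)^TAq/s^2\le\|Aq\|/s\le t/2$, and hence

$$t/2\le\|q-tu\|\le c^{-1}(9L)^\gamma\,t^{\gamma(1+\nu)}.$$

Since $\gamma(1+\nu)>1$, this forces $t\ge t_1$, where $t_1>0$ depends only on $c,L,\gamma,\nu$. In either case $s\ge\sigma:=8L\min\{t_0,t_1\}^\nu$. □

The next lemma gives the local error bound (1.3) and the representation of the residual. The exponent $\gamma$ plays no role after it.

**Lemma 3.3.** *For every $b'<b$ there are $C,\varepsilon>0$ such that the following holds for all $z\in N(x^*,b')$ with $\|F(z)\|\le\varepsilon$.*

*(a) $\operatorname{dist}(z,X^*)\le C\|F(z)\|$.*

*(b) For every $x\in N(x^*,b)$, one can write $F(z)=J(x)J(x)^Tw+e$ with*

$$\|w\|\le C\|F(z)\|,\qquad\|e\|\le C\big(\|x-z\|+\|F(z)\|\big)^\nu\|F(z)\|.$$

**Proof.** Take $\sigma$ from Lemma 3.2 for the radius $(b+b')/2$, and write $A=J(\bar z)$ and $h=z-\bar z$. By (3.1), a small enough $\varepsilon$ ensures that $\|h\|\le(b-b')/2$ and $L\|h\|^\nu\le\sigma/2$. Thus $h=A^Tw$ with $\sigma\|w\|\le\|h\|$. From $\|h\|^2=w^TAh$ and (3.3), we obtain

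$$\sigma\|h\|\le\|Ah\|\le\|F(z)\|+\tfrac{\sigma}{2}\|h\|.$$

This proves (a) and the bound on $w$. Finally,

$$e=\big(F(z)-Ah\big)+\big(AA^T-J(x)J(x)^T\big)w,$$

so $\|e\|\le L\|h\|^{1+\nu}+2\kappa L(\|x-z\|+\|h\|)^\nu\|w\|$. Together with (a), this proves (b). □

### 3.2 Properties of $d_k^{\mathrm{LM}}$ and $d_k^{\mathrm{MLM}}$

As in [11], we consider an infinite sequence generated by Algorithm 2.1 that stays near $x^*$ and approaches $X^*$. Precisely, we assume that for some $b_1<b$,

$$x_k\in N(x^*,b_1)\ \text{ for all large }k,\qquad\operatorname{dist}(x_k,X^*)\to0. \tag{3.5}$$

(The lemmas of [11] use $b_1=b/2$.) Put $f_k=\|F_k\|>0$. For large $k$ we have $\bar x_k\in N(x^*,b)$, so

$$f_k\le\kappa\operatorname{dist}(x_k,X^*)\to0. \tag{3.6}$$

All $O(\cdot)$ estimates below hold for large $k$, with constants independent of $k$. No upper bound on $\mu_k$ or $\lambda_k$ is assumed.

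**Lemma 3.4.** *Suppose that (3.5) holds and $0<\alpha\le2\nu$. Let $\|z_k-x_k\|=O(f_k)$ and $d_k=d_k(z_k)$. Then $\|F(z_k)\|=O(f_k)$, and*

$$\|d_k\|=O\Big(\frac{\|F(z_k)\|}{1+\lambda_k}\Big), \tag{3.7}$$

$$\|F(z_k)+J_kd_k\|=O\big((\lambda_k+f_k^\nu)\|F(z_k)\|\big), \tag{3.8}$$

$$\|F(z_k+d_k)-F(z_k)-J_kd_k\|=O\Big(\frac{f_k^\nu\|F(z_k)\|}{1+\lambda_k}\Big). \tag{3.9}$$

*In particular, these estimates hold for $(z_k,d_k)=(x_k,d_k^{\mathrm{LM}})$ and for $(z_k,d_k)=(y_k,d_k^{\mathrm{MLM}})$.*

**Proof.** We omit the index $k$, so that $J$ stands for $J_k$. For large $k$, the point $z$ lies in $N(x^*,(b+b_1)/2)$, and $\|F(z)\|\le f+\kappa\|z-x\|=O(f)$. By Lemma 3.3(b),

$$F(z)=JJ^Tw+e,\qquad\|w\|=O(\|F(z)\|),\qquad\|e\|=O(f^\nu\|F(z)\|). \tag{3.10}$$

Let $B=JJ^T+\lambda I$. Then $d=-J^TB^{-1}F(z)$ and $F(z)+Jd=\lambda B^{-1}F(z)$. Moreover,

$$\|\lambda B^{-1}\|\le1,\qquad\|B^{-1}JJ^T\|\le1,\qquad\|J^TB^{-1}\|\le\lambda^{-1/2}. \tag{3.11}$$

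The first two bounds follow from the eigenvalues of $JJ^T$, and the third from $\|J^TB^{-1}\|^2=\|B^{-1}JJ^TB^{-1}\|$. Substituting (3.10), we get

$$\|F(z)+Jd\|\le\lambda\|w\|+\|e\|,\qquad\|d\|\le\kappa\|w\|+\lambda^{-1/2}\|e\|.$$

The first inequality gives (3.8). Since $\lambda\ge mf^\alpha\ge mf^{2\nu}$ for large $k$, the second gives $\|d\|=O(\|F(z)\|)$. Adding the bound $\lambda\|d\|\le\kappa\|F(z)\|$, which follows from (3.11), proves (3.7).

In particular, $z+d\in N(x^*,b)$ for large $k$. By (3.2) and (3.3), the left side of (3.9) is at most $L(\|d\|^\nu+\|z-x\|^\nu)\|d\|$. Hence (3.9) follows from (3.7).

For the last assertion, first take $z_k=x_k$. Then (3.7) gives $\|y_k-x_k\|=O(f_k)$, so we may also take $z_k=y_k$. □

**Lemma 3.5.** *Suppose that (3.5) holds and $0<\alpha\le2\nu$. Then $x_{k+1}=x_k+s_k$ and $\mu_k=m$ for all large $k$.*

**Proof.** By the definitions in Section 2,

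$$\mathrm{Ared}_k-\mathrm{Pred}_k=\big(\|F_k+J_kd_k^{\mathrm{LM}}\|^2-\|F(y_k)\|^2\big)+\big(\|F(y_k)+J_kd_k^{\mathrm{MLM}}\|^2-\|F(y_k+d_k^{\mathrm{MLM}})\|^2\big).$$

In each bracket, both vectors have norm $O(f_k)$ by (3.7), and their difference is bounded by (3.9). Therefore

$$|\mathrm{Ared}_k-\mathrm{Pred}_k|=O\Big(\frac{f_k^{2+\nu}}{1+\lambda_k}\Big).$$

Taking the inner product of (3.10), for $z=x_k$, with $F_k$ gives $f_k^2\le O(f_k)\|J_k^TF_k\|+O(f_k^{2+\nu})$. Hence $f_k=O(\|J_k^TF_k\|)$, and (2.1) yields

$$|r_k-1|=O\Big(\frac{f_k^{2+\nu}}{1+\lambda_k}\cdot\frac{\kappa^2+\lambda_k}{f_k^2}\Big)=O(f_k^\nu)\to0.$$

So $r_k>p_2\ge p_0$ for all large $k$. From then on every step is accepted, and $\mu_{k+1}=\max\{a_2\mu_k,m\}$ reaches $m$ after finitely many iterations. □

### 3.3 The order of convergence

**Theorem 3.6.** *Let Assumption 3.1 hold, let $0<\alpha\le2\nu$, and put $\beta=\min\{\alpha,\nu\}$. Every sequence generated by Algorithm 2.1 that satisfies (3.5) converges to some $\hat x\in X^*$, and*

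$$\|x_{k+1}-\hat x\|=O\big(\|x_k-\hat x\|^{1+2\beta}\big).$$

*The same order holds for $\operatorname{dist}(x_k,X^*)$ and for $\|F_k\|$.*

**Proof.** By Lemma 3.5, $\lambda_k=mf_k^\alpha$ for large $k$. Adding (3.8) and (3.9) therefore gives $\|F(z_k+d_k)\|=O(f_k^\beta\|F(z_k)\|)$. We apply this to $z_k=y_k$ and then to $z_k=x_k$:

$$f_{k+1}=O\big(f_k^\beta\|F(y_k)\|\big)=O\big(f_k^{1+2\beta}\big). \tag{3.12}$$

In particular, $f_{k+1}\le f_k/2$ for large $k$. Since $\|s_k\|=O(f_k)$ by (3.7), the sequence converges to a point $\hat x\in X^*$, and $\|x_k-\hat x\|=O(f_k)$. Together with (3.6), this gives

$$\kappa^{-1}f_k\le\operatorname{dist}(x_k,X^*)\le\|x_k-\hat x\|=O(f_k).$$

So (3.12) remains true with either distance in place of $f_k$. □

**Corollary 3.7** ([11, Theorem 3.6]). *Let Assumption 3.1 and (1.5) hold. Every sequence generated by Algorithm 2.1 that satisfies (3.5) converges to a solution of (1.1) with order at least the number $\vartheta$ in (1.6).*

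**Proof.** By (1.5), $0<\alpha\le2\nu$. The first two entries in (1.6) give $\vartheta\le\gamma(1+2\beta)\le1+2\beta$, so Theorem 3.6 applies and gives the claim. □

For $\gamma=1$ the two orders agree, and for $\gamma<1$ the order in Theorem 3.6 is strictly larger. For example, if $\alpha=\nu=1$ and $\gamma=2/3$, then $\vartheta=14/9$, whereas the convergence is in fact at least cubic.

**Remark 3.8.** Two examples with $n=1$ and $x^*=0$ show the limits of Theorem 3.6.

(a) *The order $1+2\beta$ cannot be raised.* The function $F(x)=x+x|x|^\nu$ satisfies (3.2), and it satisfies (3.1) near $0$ for every $\gamma\in(0,1]$. For $0<z\le x_k$,

$$\frac{z+d_k(z)}{z}=\frac{J_k\big((1+\nu)x_k^\nu-z^\nu\big)+\lambda_k}{J_k^2+\lambda_k}.$$

If $x_k$ is small and $m\le\mu_k\le\mu_1$, this quotient lies between two fixed positive multiples of $x_k^\beta$. Moreover, $\mathrm{Ared}_k/F_k^2$ and $\mathrm{Pred}_k/F_k^2$ are then close to $1$, so $r_k>p_2$ and $\mu_{k+1}\le\mu_k$. By induction, every small $x_1>0$ produces a sequence $x_k\downarrow0$ with $x_{k+1}/x_k^{1+2\beta}$ bounded away from zero.

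(b) *The inequality $\gamma(1+\nu)>1$ must be strict.* The function $F(x)=|x|^{1+\nu}$ satisfies (3.1) and (3.2) with $\gamma(1+\nu)=1$, but it violates (1.3). For $0<z\le x_k$ we have $|d_k(z)|\le F(z)/J_k\le z/(1+\nu)$. Hence $x_{k+1}\ge(\nu/(1+\nu))^2x_k$ for any $x_1>0$, and the convergence cannot be superlinear.

## 4 Conclusion

A Hölderian local error bound of order $\gamma$, combined with a Hölderian continuous Jacobian of order $\nu>1/\gamma-1$, implies the ordinary local error bound. It also represents the residual in a form that makes the two steps of the MLM method instances of the same estimate. For $0<\alpha\le2\nu$ and iterates satisfying (3.5), this gives the sharp order $1+2\min\{\alpha,\nu\}$, from which the convergence rate theorem of [11] follows.
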